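\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,dsfont}

\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myproposition}{Proposition}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myexample}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Averaging to Learn: The Speed of Linear\\ Social Learning on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a network try to identify an unknown state from private signals. In the original model of non-Bayesian social learning, each agent takes an arithmetic mean of her Bayesian posterior and her neighbors' beliefs. Learning is known to be exponentially fast, but the dependence of the rate on the network has remained open. We determine this rate for every strongly connected network and every allocation of signals with bounded log-likelihoods, up to constant factors in the rate and in the signal strengths. The answer is a collision exponent of two random walks. It follows from a general inequality: the second moment method, applied to a suitably reweighted prior, is tight for detecting any hidden set of perturbed signals. With $n$ agents and weak signals of divergence $\kappa$, the rate has order $\kappa^2+\kappa/n$ on a ring, $e^{-\Theta(1/\kappa)}+\kappa/n$ on a two-dimensional torus, and only $\kappa/n$ in higher dimensions and on expanders. Better connected societies can thus learn far more slowly. Averaging in only a fraction of order $\kappa$ of the rounds restores a rate of order $\kappa$.
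\end{abstract}

\section{Introduction}

In sensor networks and social networks alike, agents who cannot identify the state of the world alone may do so by exchanging opinions with their neighbors. The standard non-Bayesian model of this process is due to Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi \cite{JMST}. Each agent applies Bayes' rule to her private signal, and then takes a weighted arithmetic mean of the result and her neighbors' beliefs. We call this the \emph{linear rule}. Under mild conditions it leads to the truth on every strongly connected network, so the effect of the network appears only in the speed of learning.

Most of what is known about speed concerns a different rule, which averages the logarithms of beliefs. Its rate is the sum of the agents' Kullback--Leibler divergences, weighted by their eigenvector centralities \cite{SRakJ,LJS,NOU}; see \cite{Scala} for a recent finer analysis. Shahrampour, Rahimian and Jadbabaie \cite{SRJ} obtain the same rate when agents switch between Bayesian rounds and rounds of logarithmic averaging, and they raise the question of how communication trades off against speed. For the linear rule, the rate is the Lyapunov exponent of a product of random matrices. It is bounded above in \cite{JMT} by a centrality-weighted sum of divergences. For a close variant, Kayaalp et al. \cite{KITS} show that it is in general smaller than the logarithmic rate, bound the gap, and compute it in special cases such as rank-one weights. We know of no matching upper and lower bounds that hold uniformly over networks.

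The aim of this paper is to supply such bounds. We allow the agents to average only once every $K$ rounds, so that the results also describe the effect of switching communication off. The case $K=1$ is the model of \cite{JMST}.

We make three contributions. First, we show that on every network, directed or not, the rate is equivalent to a \emph{collision exponent} of two random walks. The constants in this equivalence do not depend on the size of the network, its weights, or $K$. Second, we obtain this from a two-sided inequality for an arbitrary problem of detecting a hidden set. The second moment method is the usual tool for proving that such a set cannot be detected \cite{ACHZ,ABDL}. We prove a converse: if the method fails for every reweighting of the prior, then a constant-factor increase in signal strength makes the set detectable. Third, we evaluate the exponent. On vertex-transitive networks of bounded degree it is determined by the growth of balls. Sensor networks in the plane learn at a rate that does not vanish with their size, while expanders with weak signals are slower than the logarithmic rule by a factor of order $n$.

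Our analysis is related to the theory of directed polymers, whose free energy is a Lyapunov exponent of the same kind. The orders we find on tori agree with the known behavior of polymers on $\mathbb{Z}^d$ \cite{Bolt,CV,Lacoin,BL}. Polymers on other infinite graphs are studied in \cite{CSZ}. Our upper bound is in the spirit of replica coupling \cite{Ton} and of the concentration argument in \cite{CTT}. The main new step is the lower bound, which converts signals into random points of the complex unit circle and uses subharmonicity. It needs no geometry and no coarse-graining. Complex analysis has been used to bound polynomial statistics from below in a different problem, trace reconstruction \cite{NP}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} defines the collision exponent and states the main results. Section~\ref{sec:ex} applies them to specific networks, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

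\section{Problem Formulation}\label{sec:model}

\paragraph*{Notation} We write $[n]=\{1,\dots,n\}$, $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence, and $\one$ for an indicator or the all-ones vector. Logarithms are natural, and $\|M\|$ is the spectral norm of a matrix $M$. The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $K$ or the divergences $\kappa_i$ defined below. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{The Model}

There are $n$ agents and a row-stochastic matrix $P=[p_{ij}]$, where $p_{ij}$ is the weight that agent $i$ gives to agent $j$. The true state $\theta$ belongs to a finite set $\Theta$. At each time $t\ge1$, agent $i$ observes a signal $\mathbf{s}_{i,t}$ drawn from a distribution $\ell_i(\cdot|\theta)$ on a finite alphabet. Signals are independent across agents and time. We assume the following.
\begin{description}
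\item[{\bf A1.}] $|\log\ell_i(s|\hat\theta)|\le B$ for all $i$, $s$ and $\hat\theta\in\Theta$.
\item[{\bf A2.}] For each $\hat\theta\ne\theta$, some agent has $\ell_i(\cdot|\hat\theta)\ne\ell_i(\cdot|\theta)$.
\item[{\bf A3.}] $P$ is irreducible, and $p_{ii}>0$ for all $i$.
\end{description}
Let $v$ be the stationary distribution of $P$, whose entries are the centralities. We fix a false state $\hat\theta$ and put
\[
\kappa_i=D\big(\ell_i(\cdot|\theta)\,\|\,\ell_i(\cdot|\hat\theta)\big),\qquad \boldsymbol\kappa=(\kappa_1,\dots,\kappa_n).
\]
An agent with $\kappa_i=0$ cannot rule out $\hat\theta$ by herself.

\subsection{Belief Updates}

Each agent starts from a fixed belief $\mu_{i,0}$ with full support. Her Bayesian posterior at time $t$ is $\mu^B_{i,t}(\cdot)\propto\mu_{i,t-1}(\cdot)\ell_i(\mathbf{s}_{i,t}|\cdot)$. Fix an integer $K\ge1$. Let $Q_t=P$ if $K$ divides $t$, and $Q_t=I$ otherwise. The linear rule is
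\begin{equation}\label{eq:rule}
\mu_{i,t}=[Q_t]_{ii}\,\mu^B_{i,t}+\sum_{j\ne i}[Q_t]_{ij}\,\mu_{j,t-1}.
\end{equation}

\begin{mydef}[Rate]
The rate at which $\hat\theta$ is rejected is $\lambda=\lim_{t\to\infty}-\frac1t\log\mu_{i,t}(\hat\theta)$.
\end{mydef}

Lemma~\ref{lem:lin} shows that this limit is almost surely a constant, common to all agents. The rate of learning is the minimum of $\lambda$ over the false states. For comparison, logarithmic averaging rejects $\hat\theta$ at rate $\sum_iv_i\kappa_i$.

\section{Main Results}\label{sec:main}

When the mass on a false state is small, a Bayesian update multiplies it by a likelihood ratio of mean one. The mass then decays only because these factors fluctuate, and averaging suppresses fluctuations. We first define the quantity that measures how much fluctuation survives.

\subsection{The Collision Exponent}

Consider a finite set of \emph{sites}, and a distribution $\pi$ on a finite set of objects $X$. Each object marks a set $S(X)$ of sites. Given weights $\beta_e\ge0$ on the sites and a distribution $\nu$ on the objects, define
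\begin{align*}
H_\beta(X,X')&=\exp\Big(\sum\nolimits_{e\in S(X)\cap S(X')}\beta_e\Big),\\
\En_\beta(\nu)&=\sum\nolimits_{X,X'}\nu(X)\nu(X')H_\beta(X,X'),\\
\Gamma(\pi,\beta)&=\min_\nu\big\{D(\nu\|\pi)+\log\En_\beta(\nu)\big\}.
\end{align*}
Both terms in the minimum are nonnegative. The first is the price of reweighting $\pi$. The second penalizes the overlap of two independent samples.

In our application the object is a random walk $X_0,\dots,X_t$ on the agents, where $t$ is a multiple of $K$. The start $X_0$ is uniform. At steps $1,K+1,2K+1,\dots$ the walk moves according to $P$, and at all other steps it stays in place. We say that it \emph{rests} at $i$ at step $s$ if $X_{s-1}=X_s=i$. Let $S(X)$ be the set of such pairs $(i,s)$, and let $\pi_t$ be the law of the walk.

\begin{mydef}[Collision Exponent]
For $\beta\in[0,\infty)^n$, give the site $(i,s)$ the weight $\beta_i$, and set
\[
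\gamma(\beta)=\limsup_{t\to\infty}\ \Gamma(\pi_t,\beta)/t .
\]
\end{mydef}

The exponent is nondecreasing in $\beta$, and $\gamma(\beta)\le\max_i\beta_i$.

\begin{myexample}One Informed Agent and One Uninformed Agent\end{myexample}
Let $n=2$, $K=1$, $p_{12}=p_{21}=p\le1/2$ and $\beta_2=0$. The choice $\nu=\pi_t$ gives $\gamma\le\beta_1$. The point mass on the walk that stays at agent 2 gives $\gamma\le-\log(1-p)$. By monotonicity and \eqref{eq:mix} below, $\gamma\asymp\min\{\beta_1,p\}$. Reweighting is essential here: it lets false beliefs take shelter with the agent who cannot refute them. $\hfill\blacksquare$

\subsection{The Rate on an Arbitrary Network}

Suppose that each site $e$ carries two positive distributions $\ell_e$ and $\hat\ell_e$ on a finite alphabet. Let $\PP_X$ be the product measure that uses $\hat\ell_e$ on $S(X)$ and $\ell_e$ elsewhere. Let $\PP_\emptyset$ be the product of all the $\ell_e$, and let $\PP_\nu=\sum_X\nu(X)\PP_X$. At the site $(i,s)$ of our network we take $\ell_i(\cdot|\theta)$ and $\ell_i(\cdot|\hat\theta)$.

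\begin{mylemma}[A Hidden Walk]\label{lem:lin}
The rate $\lambda$ exists almost surely, and $\lambda=\lim_t\frac1tD(\PP_\emptyset\|\PP_{\pi_t})$.
\end{mylemma}

Thus the linear rule tests the truth against a weak alternative, under which only the signals along one hidden walk come from the false state. The next proposition estimates such a divergence for any hidden set. Let $r_e$ be the total variation distance between $\ell_e$ and $\hat\ell_e$. Let $L_e$ be the difference between the largest and smallest values of $\log(\hat\ell_e/\ell_e)$. Squares of $r$ and $L$ are taken site by site.

\begin{myproposition}[The Second Moment Is Tight]\label{prop:main}
For every $\pi$,
\[
\frac{\Gamma(\pi,r^2/145)-15}{176}\le D(\PP_\emptyset\|\PP_\pi)\le4\,\Gamma(\pi,2L^2)+6 .
\]
\end{myproposition}

Under {\bf A1}, both $r_e^2$ and $L_e^2$ are comparable to the divergence at $e$. This yields our main result.

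\begin{mytheorem}[Rate of the Linear Rule]\label{thm:main}
Assume {\bf A1}--{\bf A3}, and put $c_B=e^{-2B}/73$ and $C_B=4e^{2B}$. For every $n$, $P$ and $K$,
\[
\tfrac1{176}\,\gamma(c_B\boldsymbol\kappa)\ \le\ \lambda\ \le\ 4\,\gamma(C_B\boldsymbol\kappa).
\]
\end{mytheorem}

\subsection{The Role of Geometry}\label{sec:geo}

In this subsection $P$ is symmetric, $p_{ii}\ge a>0$, and $\kappa_i=\kappa>0$ for all $i$. Logarithmic averaging has rate $\kappa$ on all such networks. Distances are measured in the graph of $P$, and constants may depend on $a$ and $B$. The relevant parameter is
\[
\eps=K\kappa,
\]
the information that an agent gathers between two communications.

Fix $A\ge1$. Call a partition of the agents into cells \emph{regular at scale $u$} if, for every integer $k\ge1$, each cell is within distance $k\sqrt u$ of at most $Ak^A$ cells. Let $N(u)$ be the least possible size of the largest cell in such a partition. The trivial partition shows that $N(u)\le n$.

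\begin{mytheorem}[Symmetric Networks]\label{thm:sym}
There are constants $c,C$, depending only on $a$, $A$ and $B$, such that the following hold for every integer $T\ge1$.
\begin{enumerate}
\item[(i)] If $\eps\sum_{u=1}^T1/N(u)\ge C$, then $\lambda\ge c/(KT)$.
\item[(ii)] If $\eps\max_i\sum_{u=1}^T[P^{2u}]_{ii}\le c$, then $\lambda\le4/(KT)$.
\end{enumerate}
\end{mytheorem}

The two conditions match when the graph is vertex-transitive, that is, when it looks the same from every agent. Let $V(r)$ be the number of agents within distance $r$ of a given one, and put
\[
T(y)=\min\Big\{T\ge1:\ \sum_{u=1}^T\frac1{V(\sqrt u)}\ge y\Big\}.
\]

\begin{mytheorem}[Growth Determines the Rate]\label{thm:trans}
Suppose that the graph is vertex-transitive, that all positive entries of $P$ are at least $a$, and that $\eps\le1$. Then
\[
\frac{c}{K\,T(C/\eps)}\ \le\ \lambda\ \le\ \frac{C}{K\,T(c/\eps)} .
\]
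\end{mytheorem}

\section{Rates on Specific Networks}\label{sec:ex}

We now evaluate these bounds. All tori below have equal sides.

\begin{mycorollary}\label{cor:ex}
In the setting of Section~\ref{sec:geo}, let all positive entries of $P$ be at least $a$.
\begin{enumerate}
\item[(a)] If $\eps\le1$, then $c/n\le\lambda/\kappa\le C(\eps+1/n)$ on every network. On the ring, $\lambda/\kappa\asymp\eps+1/n$.
\item[(b)] If $\eps\le1$, then on the two-dimensional torus
\[
c\,(e^{-C/\eps}+1/n)\le\lambda/\kappa\le C(e^{-c/\eps}+1/n).
\]
The lower bound holds for any network in the plane with links of length at most one and at most $m$ agents per unit square, with constants that also depend on $m$.
\item[(c)] If $\eps\le c$, then $\lambda\asymp\kappa/n$ on tori of dimension at least three. The same holds if $\|P-\frac1n\one\one^T\|\le\rho<1$, with constants that also depend on $\rho$.
\item[(d)] If $\eps\ge C$, then $\lambda\asymp\kappa$ on every network.
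\end{enumerate}
\end{mycorollary}

For weak signals and up to constants, the ring is therefore the fastest of these networks, and expanders are the slowest. This reverses their ranking by mixing time. Parts (c) and (d) locate a threshold in the frequency $1/K$ of communication. As that frequency rises from a small multiple of $\kappa$ to a large one, the rate on an expander falls by a factor of order $n$. With equally informed agents, saving communication can also save time.

The last result allows directed networks and unequal signals.

\begin{mycorollary}\label{cor:het}
Let $K=1$, and let the integer $\tau\ge2$ satisfy $|[P^{\tau-1}]_{ij}/v_j-1|\le1/8$ for all $i,j$. If $\tau\max_i\beta_i\le1/8$, then
\begin{equation}\label{eq:mix}
\tfrac12\sum\nolimits_iv_i^2p_{ii}^2\beta_i\le\gamma(\beta)\le2\sum\nolimits_iv_i^2p_{ii}^2\beta_i .
\end{equation}
Hence $\lambda\asymp\sum_iv_i^2p_{ii}^2\kappa_i$ whenever $\tau\max_i\kappa_i\le1/(8C_B)$, with constants that depend only on $B$.
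\end{mycorollary}

In this regime the centralities enter squared, so the bound of \cite{JMT}, which is linear in them, can be too large by a factor of order $n$. Similar squares appear in fast-dispersal expansions in population biology \cite{ERSS}.

\section{Concluding Remarks}\label{sec:conc}

We characterized the rate of the linear rule on every network by the collisions of two random walks, and evaluated it for the main families of networks. The characterization holds up to constants, and we have not tried to optimize them. Since one constant rescales the signal strength, for large two-dimensional networks we determine only the order of $\log(\kappa/\lambda)$. The results are asymptotic in time and say nothing about the transient. It would be of interest to describe that transient, and to find the best signal-dependent switching rule when only a few agents can reject each false state.

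\section*{Appendix : Proofs}

We use three standard facts. The first is the variational inequality
\begin{equation}\label{eq:dv}
\EE_\nu f\le D(\nu\|\pi)+\log\EE_\pi e^f .
\end{equation}
Second, the negative part of $\log(\nu/\pi)$ has $\nu$-mean at most $1/e$, so Markov's inequality gives
\begin{equation}\label{eq:trunc}
\nu\big\{\log(\nu/\pi)>4D(\nu\|\pi)+4\big\}\le1/4 .
\end{equation}
The third is Marton's inequality \cite{Marton}. Define the \emph{cost} of a coupling of random vectors $(\xi,\xi')$ as $\EE\sum_e\Pr(\xi_e\ne\xi'_e\,|\,\xi)^2$. If $\PP$ is a product measure and $\QQ$ is any distribution on the same space, then there is a coupling of cost at most $2D(\QQ\|\PP)$ with $\xi\sim\PP$ and $\xi'\sim\QQ$. There is also one with $\xi\sim\QQ$ and $\xi'\sim\PP$.

\medskip
\textbf{\emph{Proof of Lemma \ref{lem:lin}}}. Let $m_{i,t}=\sum_{\tilde\theta}\mu_{i,t-1}(\tilde\theta)\ell_i(\cdot|\tilde\theta)$. By \eqref{eq:rule} and concavity,
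\begin{align*}
\log\mu_{i,t}(\theta)\ge{}&\sum\nolimits_j[Q_t]_{ij}\log\mu_{j,t-1}(\theta)\\
&+[Q_t]_{ii}\log\frac{\ell_i(\mathbf{s}_{i,t}|\theta)}{m_{i,t}(\mathbf{s}_{i,t})}.
\end{align*}
Multiply by $v_i$, sum over $i$ and $t$, and take expectations. Since $v^TQ_t=v^T$ and $[Q_t]_{ii}\ge p_{ii}$, we get
\[
\sum_{i,t}v_ip_{ii}\,\EE D\big(\ell_i(\cdot|\theta)\|m_{i,t}\big)\le-\sum_iv_i\log\mu_{i,0}(\theta).
\]
Hence $m_{i,t}\to\ell_i(\cdot|\theta)$ almost surely.

Let $M_t$ be $Q_t$ with its $i$-th diagonal entry multiplied by $\ell_i(\mathbf{s}_{i,t}|\hat\theta)/\ell_i(\mathbf{s}_{i,t}|\theta)$. The vector $\mu_t(\hat\theta)$ is obtained from $\mu_{t-1}(\hat\theta)$ by the same matrix, except that the denominator is $m_{i,t}(\mathbf{s}_{i,t})$. These two nonnegative matrices agree entrywise up to factors that tend to one. Therefore
\[
\log\mu_{i,t}(\hat\theta)=\log[M_t\cdots M_1\one]_i+o(t).
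\]
Put $Z_t=\frac1n\one^TM_t\cdots M_1\one$. For the given network, the entries of a product of $nK$ consecutive matrices lie between two positive numbers, and so does $Z_{t+1}/Z_t$. The right side above is thus $\log Z_t+o(t)$. The products over successive periods are i.i.d.\ and bounded. By the Furstenberg--Kesten theorem \cite{FK}, $\frac1t\log Z_t$ converges almost surely to $\lim_t\frac1t\EE\log Z_t$.

Finally, let $K$ divide $t$, and attach the signal $\mathbf{s}_{i,t+1-s}$ to the site $(i,s)$. Expanding the matrix product as a sum over walks shows that $Z_t=d\PP_{\pi_t}/d\PP_\emptyset$. So $-\EE\log Z_t=D(\PP_\emptyset\|\PP_{\pi_t})$. $\hfill\blacksquare$

\medskip
\textbf{\emph{Proof of Proposition \ref{prop:main}}}. We may assume that $\pi$ has full support. For a prior $\nu$, put $W_X=d\PP_X/d\PP_\emptyset$ and $Z=\sum_X\nu(X)W_X$. Given data $\xi$, the posterior is $\nu(X)W_X(\xi)/Z(\xi)$. Let $\rho_e(\xi)$ be the posterior probability that $e\in S(X)$, and put
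\[
O=\sum\nolimits_eL_e^2\,\EE_{\PP_\nu}\rho_e^2 .
\]
The ratio $Z(\xi')/Z(\xi)$ is the mean of $W_X(\xi')/W_X(\xi)$ under this posterior. Jensen's inequality gives
\[
\log Z(\xi)-\log Z(\xi')\le\sum\nolimits_eL_e\,\rho_e(\xi)\,\one\{\xi_e\ne\xi_e'\}.
\]
Suppose that $\xi\sim\PP_\nu$ and $\xi'\sim\PP_\emptyset$ are coupled at cost at most $2\delta$. Taking expectations and using Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:transport}
D(\PP_\nu\|\PP_\emptyset)+D(\PP_\emptyset\|\PP_\nu)\le\sqrt{2\delta O}.
\end{equation}

\emph{Upper bound.} Marton's inequality allows $\delta=D(\PP_\nu\|\PP_\emptyset)$ in \eqref{eq:transport}. Hence $D(\PP_\emptyset\|\PP_\nu)\le\sqrt{2\delta O}-\delta\le O/2$.

Let $\xi\sim\PP_\nu$, and draw $X,X'$ independently from the posterior. Their joint law is $\nu(X)\nu(X')W_XW_{X'}\PP_\emptyset/Z$, and $O=\EE\log H_{L^2}(X,X')$. Since $\EE\log Z\ge0$,
\begin{align*}
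O&\le\EE\log(H_{L^2}Z)\le\log\EE[H_{L^2}Z]\\
&=\log\EE_{\nu\otimes\nu}\big[H_{L^2}\,\EE_{\PP_\emptyset}[W_XW_{X'}]\big].
\end{align*}
The inner expectation is the product of $\EE_{\ell_e}(\hat\ell_e/\ell_e)^2$ over the common sites. The function $x\mapsto\log\EE_{\ell_e}(\hat\ell_e/\ell_e)^x$ vanishes at $0$ and $1$, and its second derivative is a variance bounded by $L_e^2$. Its value at $2$ is therefore at most $L_e^2$. We conclude that, for every $\nu$,
\begin{equation}\label{eq:upper}
D(\PP_\emptyset\|\PP_\nu)\le\tfrac12\log\En_{2L^2}(\nu).
\end{equation}
Now let $\nu$ attain $\Gamma(\pi,2L^2)$, and let $\tilde\nu$ be $\nu$ conditioned on the complement of the event in \eqref{eq:trunc}. Then $\tilde\nu\le\frac43\nu$ and $\PP_{\tilde\nu}\le\frac43e^{4D(\nu\|\pi)+4}\PP_\pi$. Applying \eqref{eq:upper} to $\tilde\nu$ gives
\[
D(\PP_\emptyset\|\PP_\pi)\le4D(\nu\|\pi)+\tfrac12\log\En_{2L^2}(\nu)+6,
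\]
which proves the upper bound.

\emph{Lower bound, step 1: choosing a prior.} Draw the data from $\PP_\emptyset$, and then draw $X$ from the posterior associated with $\pi$. Let $\nu$ be the resulting law of $X$, and let $\QQ_X$ be the conditional law of the data. This joint law has density $d\PP_\emptyset/d\PP_\pi$ with respect to $\pi(X)\PP_X$. The chain rule gives
\begin{equation}\label{eq:chain}
D(\PP_\emptyset\|\PP_\pi)=D(\nu\|\pi)+\delta,
\end{equation}
where $\delta=\EE_\nu D(\QQ_X\|\PP_X)$. We keep this $\nu$ and $\delta$ for the rest of the proof.

\emph{Step 2: reversing the divergence.} Choose a set $E_e$ of signals with $\hat\ell_e(E_e)-\ell_e(E_e)=r_e$. For $\zeta\in[\frac14,\frac12]$, independently replace each signal by a random sign $\xi_e$ with conditional mean $\zeta(\one_{E_e}-\ell_e(E_e))$. This sign has mean $0$ under $\ell_e$ and mean $\zeta r_e$ under $\hat\ell_e$. We mark the resulting laws by a superscript $\zeta$. Thus $\PP^\zeta_\emptyset$ is the uniform law $U$. Put $\psi(\zeta)=D(\PP^\zeta_\nu\|U)$. In this step, $Z$, $\rho_e$, $L_e$ and $O$ refer to the signs.

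For each $X$, Marton's inequality and data processing give a coupling of $\xi\sim\PP_X^\zeta$ and $\xi'\sim\QQ_X^\zeta$ of cost at most $2D(\QQ_X\|\PP_X)$. Mix these couplings over $X\sim\nu$. The result couples $\PP^\zeta_\nu$ with $U$, and by Jensen's inequality its cost is at most $2\delta$. Hence \eqref{eq:transport} gives $\psi^2\le2\delta O$.

We next bound $O$ by $\psi'$. We have $Z=\EE_\nu\prod_{e\in S(X)}(1+\zeta r_e\xi_e)$. For each $e$, write $Z=Z_e(1+m_e\xi_e)$, where $Z_e$ and $m_e$ do not depend on $\xi_e$. Here $m_e=\zeta r_e\tilde\rho_e$, and $\tilde\rho_e$ is the posterior probability of $e\in S(X)$ given the other signs. Since $\zeta r_e\le1/2$,
\[
\rho_e=\tilde\rho_e\,\frac{1+\zeta r_e\xi_e}{1+m_e\xi_e}\le\tfrac32\tilde\rho_e
\]
and $L_e=2\operatorname{artanh}(\zeta r_e)\le2.2\,\zeta r_e$. So $O\le11\sum_e\EE_U[Z_em_e^2]$. On the other hand, $\psi=\EE_U[Z\log Z]$ and $\zeta\,\partial_\zeta Z=\sum_eZ_em_e\xi_e$. Therefore
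\[
\zeta\psi'=\sum_e\EE_U[Z_em_e\operatorname{artanh}m_e]\ge\sum_e\EE_U[Z_em_e^2].
\]
It follows that $\psi^2\le11\delta\psi'$ on $[\frac14,\frac12]$. If $\psi(\frac14)>0$, then $\delta>0$ and $(-1/\psi)'\ge1/(11\delta)$ on this interval. Integration gives
\begin{equation}\label{eq:reverse}
\psi(1/4)\le44\,\delta,
\end{equation}
and this is also true if $\psi(\frac14)=0$.

\emph{Step 3: passing to the circle.} Fix $\zeta=1/4$ and $\alpha_e=r_e/12$, so that a marked sign has mean $3\alpha_e$. The Poisson kernel $k_\alpha(z)=(1-\alpha^2)/|z-\alpha|^2$ is a probability density with respect to the uniform law on the unit circle. For $0\le\alpha\le1/3$ it satisfies $|k_\alpha-1|\le2\alpha/(1-\alpha)\le3\alpha$. Given the signs, we may therefore draw independent points $z_e$ of the circle with densities
\[
1+\xi_e\,\frac{k_{\alpha_e}(z)-1}{3\alpha_e}.
\]
If $\alpha_e=0$, we take $z_e$ uniform. Under $U$, all the $z_e$ are uniform. Under $\PP_X^{1/4}$ they are independent, with density $k_{\alpha_e}$ on $S(X)$ and $k_0=1$ elsewhere.

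Put $\beta_e=\log(1+\alpha_e^2)\ge r_e^2/145$. For any distribution $\nu'$, consider the polynomial
\[
F(z)=\sum\nolimits_{X'}\nu'(X')\prod\nolimits_{e\in S(X')}(1+\alpha_ez_e).
\]
For uniform points, $\EE|F|^2=\En_\beta(\nu')$. The function $\log|F|$ is subharmonic in each variable, so its average against $k_\alpha$ in one variable is at least its value at $\alpha$. Applying this to one variable at a time under $\PP_X^{1/4}$ gives
\[
\EE\log|F|\ge\log h(X),\quad h(X):=\sum_{X'}\nu'(X')H_\beta(X,X').
\]
By data processing and \eqref{eq:dv} with $f=\log|F|^2$,
\begin{equation}\label{eq:forward}
\psi(1/4)\ge2\,\EE_\nu\log h-\log\En_\beta(\nu').
\end{equation}
Choose $\nu'$ to minimize $2D(\nu\|\nu')+\log\En_\beta(\nu')$. Since $\nu$ has full support, the minimum is attained in the interior of the simplex. There, $h(X)/\En_\beta(\nu')-\nu(X)/\nu'(X)$ does not depend on $X$. Its $\nu'$-mean is zero, so $h=\En_\beta(\nu')\,\nu/\nu'$. Substituting in \eqref{eq:forward} and using \eqref{eq:reverse}, we get
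\begin{equation}\label{eq:key}
2D(\nu\|\nu')+\log\En_\beta(\nu')\le44\,\delta .
\end{equation}

\emph{Step 4: truncation.} By \eqref{eq:trunc}, the event on which both $\nu\le e^{4D(\nu\|\pi)+4}\pi$ and $\nu\le e^{4D(\nu\|\nu')+4}\nu'$ has $\nu$-probability at least $1/2$. Let $\nu''$ be $\nu$ conditioned on this event. Then
\begin{align*}
D(\nu''\|\pi)&\le4D(\nu\|\pi)+5,\\
\log\En_\beta(\nu'')&\le8D(\nu\|\nu')+\log\En_\beta(\nu')+10 .
\end{align*}
By \eqref{eq:key}, the second bound is at most $176\,\delta+10$. Adding the two and using \eqref{eq:chain} gives $\Gamma(\pi,\beta)\le176\,D(\PP_\emptyset\|\PP_\pi)+15$. $\hfill\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem \ref{thm:main}}}. At a site of agent $i$, assumption {\bf A1} gives $L_e\le2e^Br_e$. Pinsker's inequality and Hoeffding's lemma give $2r_e^2\le\kappa_i\le L_e^2/8$. Hence $r_e^2/145\ge c_B\kappa_i$ and $2L_e^2\le C_B\kappa_i$. Apply Proposition~\ref{prop:main} to $\pi_t$, divide by $t$, and use Lemma~\ref{lem:lin}. $\hfill\blacksquare$

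\medskip
\textbf{\emph{Proof of Theorem \ref{thm:sym}}}. Consider one period of $K$ steps. Two walks share $K$ sites if both rest at the same agent at its first step. They share none if they are at different agents after that step. By Theorem~\ref{thm:main}, it is therefore enough to prove two claims about walks with $K=1$ and a scalar weight $\beta$:
\begin{enumerate}
\item[(i$'$)] If $\beta\sum_{u\le T}1/N(u)\ge C$, then $\gamma(\beta\one)\ge a/(8T)$.
\item[(ii$'$)] If $\beta\max_i\sum_{u\le T}[P^{2u}]_{ii}\le a^2/8$, then the number $J_t$ of steps $s\in[t]$ at which two independent walks meet satisfies $\EE e^{\beta J_t}\le(1+t)e^{t/T}$.
\end{enumerate}
We use (i$'$) with $\beta=c_B\eps$, and (ii$'$) with $\beta=C_B\eps$ and $\nu=\pi_t$. Put $b=e^\beta-1$.

\emph{Claim (ii$'$).} Since $[P^2]_{ii}\ge a^2$, we have $\beta\le1/8$ and $b\le2\beta$. Two walks at $i$ meet $u$ steps later with probability $[P^{2u}]_{ii}$, which is nonincreasing in $u$. Hence
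\[
b\sum\nolimits_{u\ge1}e^{-u/T}[P^{2u}]_{ii}\le2b\sum\nolimits_{u\le T}[P^{2u}]_{ii}\le1/2 .
\]
Expand $(1+b)^{J_t}$ as a sum over sets of meeting times. There are at most $t$ choices for the first time, and the later gaps add up to at most $t$. The Markov property gives $\EE e^{\beta J_t}\le1+2bt\,e^{t/T}$, as required.

\emph{Claim (i$'$), step 1: a kernel estimate.} For each $u\in[T]$, fix a partition that attains $N(u)$. Let $k(x,y)$ be the least integer $k\ge1$ such that the cells of $x$ and $y$ are within distance $k\sqrt u$. Put
\[
q_u(x,y)=\frac{k(x,y)^{-A-2}}{2A\,N(u)} .
\]
Regularity gives $\sum_yq_u(x,y)\le1$. Carne's bound \cite{Carne} states that, for symmetric stochastic $P$, the block of $P^g$ between two sets at distance $d$ has norm at most $2e^{-d^2/(2g)}$. The norm of a symmetric matrix is at most the largest row sum of its block norms. Dividing matrices entrywise, we get for every $w\ge0$
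\begin{align*}
\|P^{u+w}/q_u\|&\le4A^2N(u)\sum_{k\ge1}k^{2A+2}e^{-\frac{(k-1)^2}{2(1+w)}}\\
&\le CN(u)(1+w)^{A+2}.
\end{align*}
Let $P_0$ be the diagonal part of $P$, and put $R_{u,w}=P^{u-1}(P-P_0)^wP_0$. Then $0\le R_{u,w}\le P^{u+w}$ entrywise, and $\|R_{u,w}\|\le e^{-aw}$. By Cauchy--Schwarz, $\|R_{u,w}/\sqrt{q_u}\|^2\le\|R_{u,w}\|\,\|R_{u,w}/q_u\|$. Thus
\begin{equation}\label{eq:kernel}
\|R_{u,w}/\sqrt{q_u}\|^2\le CN(u)(1+w)^{A+2}e^{-aw}.
\end{equation}

\emph{Step 2: a test function.} We use a multilinear statistic, as is done for lattice polymers in \cite{BL}. Let $G=\sum_{u\le T}1/N(u)$ and $\omega_u=1/(GN(u))$, so that $\sum_u\omega_u=1$. Put $\sigma=(1-e^{-a/8})\sqrt{b/2}$, and define
\[
f_{u,w}=\sigma e^{-aw/8}\sqrt{\omega_uq_u},\qquad f_g=\sum_{u+w=g}f_{u,w},
\]
where $u\in[T]$ and $w\ge0$. Minkowski's inequality in $w$ gives
\begin{equation}\label{eq:norm}
\sum\nolimits_{g,y}f_g(x,y)^2\le b/2\quad\text{for every }x .
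\end{equation}
For $0\le s\le t$, define functions of the walk by the backward recursion
\[
F_s=1+\sum\nolimits_gf_g(X_s,X_{s+g})F_{s+g}.
\]
The sum runs over those $g\in[t-s]$ for which the walk rests at step $s+g$.

For a set $J$ of sites $(x_1,s_1),\dots,(x_k,s_k)$ with $0=s_0<s_1<\dots<s_k$, put
\[
f(J)=\sum\nolimits_{x_0}\prod\nolimits_{j=1}^kf_{s_j-s_{j-1}}(x_{j-1},x_j).
\]
Then $F_0\le\sum_{J\subseteq S(X)}f(J)$. By Cauchy--Schwarz in $x_0$ and \eqref{eq:norm}, $\sum_Jb^{-|J|}f(J)^2\le2n^2$. Moreover,
\[
\En_\beta(\nu)=\sum\nolimits_Jb^{|J|}\,\nu\{J\subseteq S(X)\}^2 .
\]
A second use of Cauchy--Schwarz gives $(\EE_\nu F_0)^2\le2n^2\En_\beta(\nu)$ for every $\nu$. By Jensen's inequality and \eqref{eq:dv},
\[
\log\EE_\nu F_0\ge-D(\nu\|\pi_t)-\log\EE_{\pi_t}[1/F_0].
\]
Combining these and using $\log\En_\beta\ge0$, we obtain
\begin{equation}\label{eq:test}
\Gamma(\pi_t,\beta)\ge-\log\EE_{\pi_t}[1/F_0]-\log(2n).
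\end{equation}

\emph{Step 3: the negative moment.} Continue the walk beyond time $t$, and put $h_s(x)=\EE[1/F_s\,|\,X_s=x]$. Fix $s$. For $u\in[T]$, let $w_u$ be the least $w\ge0$ such that the walk rests at step $s+u+w$. Given $X_s=x$, the event $\{w_u=w,\ X_{s+u+w}=y\}$ has probability $[R_{u,w}]_{xy}$. With $s_u=s+u+w_u$, put
\[
Y_u=f_{u,w_u}(X_s,X_{s_u})F_{s_u}/\omega_u
\]
if $s_u\le t$, and $Y_u=1$ otherwise. The recursion gives $F_s\ge\sum_u\omega_uY_u$. By convexity, $1/F_s\le\sum_u\omega_u/Y_u$.

Let $\eta=a/(8T)$. The event $s_u>t$ has probability at most $\min\{1,e^{-a(t-s-T)}\}\le2e^{-\eta(t-s)}$. The Markov property now yields, entrywise,
\[
h_s\le\sum_{u+w\le t-s}\omega_u^2\,(R_{u,w}/f_{u,w})\,h_{s+u+w}+2e^{-\eta(t-s)}\one .
\]
By \eqref{eq:kernel} and $e^{\eta(u+w)}\le2e^{aw/8}$,
\begin{align*}
&\sum_{u,w}\omega_u^2\,\|R_{u,w}/f_{u,w}\|\,e^{\eta(u+w)}\\
&\quad\le\frac C\sigma\sum_u\omega_u^{3/2}N(u)^{1/2}\sum_w(1+w)^{A/2+1}e^{-aw/4}.
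\end{align*}
The sum over $u$ equals $G^{-1/2}$, so the right side is at most $C/\sqrt{bG}$. This is at most $1/2$ once $\beta G$ is large enough. Backward induction on $s$ then gives $\|h_s\|_2\le4\sqrt n\,e^{-\eta(t-s)}$. Hence $\EE_{\pi_t}[1/F_0]\le4e^{-\eta t}$, and \eqref{eq:test} proves (i$'$). $\hfill\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem \ref{thm:trans}}}. \emph{Lower bound.} We use a theorem of Tessera and Tointon \cite{TT}. There are absolute constants $r_0,A_0$ with the following property: if a connected vertex-transitive graph has $V(r)\le r^3$ for an integer $r\ge r_0$, then $V(m')\le A_0(m'/m)^{A_0}V(m)$ for all integers $m'\ge m\ge r$.

Our graph is finite, so there is a least such $r$, which we call $r_1$. For $u\ge r_1^2$, put $r=\lfloor\sqrt u\rfloor$. Choose a maximal set of centers at pairwise distances greater than $2r$, and assign each agent to a nearest center. Each cell contains a ball of radius $r$ and lies in a ball of radius $2r$. The cells within distance $k\sqrt u$ of a given cell lie in a ball of radius $8kr$, so there are at most $A_0(8k)^{A_0}$ of them. With an absolute constant $A$, this shows that $N(u)\le V(2r)\le CV(\sqrt u)$.

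The terms with $u<r_1^2$ contribute at most $r_0^2+\sum_u\lfloor\sqrt u\rfloor^{-3}$, an absolute constant, to $\sum_u1/V(\sqrt u)$. Since $\eps\le1$, Theorem~\ref{thm:sym}(i) applies with $T=T(C/\eps)$ for large $C$.

\emph{Upper bound.} We follow the averaging argument of \cite{CSC}. For a probability vector $f$, let $f_r(x)$ be its average over the ball of radius $r$ around $x$. Then $\|f_r\|_2^2\le1/V(r)$. Join each $x$ to a uniform point of its ball by a uniform geodesic. By transitivity, the expected total number of steps leaving any given agent is at most $r$. Cauchy--Schwarz along the geodesics gives
\[
\|f-f_r\|_2^2\le\frac{2r^2}{a}f^T(I-P)f\le\frac{r^2}{a^2}f^T(I-P^2)f ,
\]
where we used $I+P\succeq2aI$. Take $f$ to be the $i$-th row of $P^u$, and put $\phi(u)=\|f\|_2^2=[P^{2u}]_{ii}$. With $r=a\sqrt u/2$,
\[
\phi(u)\le\frac2{V(a\sqrt u/2)}+\frac u2\big(\phi(u)-\phi(u+1)\big).
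\]
Summation by parts bounds the sum of the last term over $u\le T$ by $\frac12\sum_{u\le T}\phi(u)$. Since $V$ is nondecreasing and $V(1)\le1/a$,
\[
\sum_{u\le T}\phi(u)\le\sum_{u\le T}\frac4{V(a\sqrt u/2)}\le\sum_{u\le T}\frac C{V(\sqrt u)} .
\]
If $T(c/\eps)\ge2$, apply Theorem~\ref{thm:sym}(ii) with $T=T(c/\eps)-1$. Otherwise use $\lambda\le4C_B\kappa\le C/K$. $\hfill\blacksquare$

\medskip
\textbf{\emph{Proof of Corollary \ref{cor:ex}}}. For $\eps\le1$, Theorem~\ref{thm:sym}(i) with $N(u)\le n$ and $T=\lceil Cn/\eps\rceil$ gives $\lambda\ge c\kappa/n$.

On tori of dimension one, two and at least three, $\sum_{u\le T}1/V(\sqrt u)$ has order $\sqrt T+T/n$, $\log(1+T)+T/n$ and $1+T/n$, respectively. Theorem~\ref{thm:trans} and $1/K=\kappa/\eps$ give the claims about tori. In dimension two, the factor $1/\eps$ is absorbed by changing $c$ in the exponent.

For a network in the plane, use squares of side $\lceil\sqrt u\rceil$ as cells. They show that $N(u)\le4mu$ with $A=25$, so Theorem~\ref{thm:sym}(i) applies with $T=\lceil e^{C/\eps}\rceil$. Under the spectral condition in (c), $[P^{2u}]_{ii}\le1/n+\rho^{2u}$, so Theorem~\ref{thm:sym}(ii) applies with $T=\lfloor cn/\eps\rfloor$.

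For the general upper bound in (a), let $f$ and $\phi=\phi(u)$ be as in the previous proof, and suppose that $\phi\ge2/n$. Some agent has $f\ge\phi$, and fewer than $2/\phi\le n$ agents have $f>\phi/2$. Hence $f$ drops by at least $\phi/2$ along a path with at most $2/\phi$ edges. This gives $f^T(I-P)f\ge a\phi^3/8$, and so $\phi(u)-\phi(u+1)\ge a^2\phi^3/4$. It follows that $\phi(u)\le2/n+2/(a\sqrt u)$ for all $u$. Apply Theorem~\ref{thm:sym}(ii) with $T=\lfloor c\min\{\eps^{-2},n/\eps\}\rfloor$. If this $T$ is zero, then $\eps$ is bounded below, and $\lambda\le4C_B\kappa$ suffices.

For (d), we have $\kappa\le B$, so $K\ge2$ when $C>B$. Every walk then rests at least $t/2$ times, and there are at most $na^{-t/K}$ walks. The terms $X=X'$ give $\En_\beta(\nu)\ge e^{\beta t/2}a^{t/K}/n$ for every $\nu$. Thus $\gamma(\beta\one)\ge\beta/4$ once $K\beta\ge4\log(1/a)$, and Theorem~\ref{thm:main} completes the proof. $\hfill\blacksquare$

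\medskip
\textbf{\emph{Proof of Corollary \ref{cor:het}}}. Put $m_i=v_ip_{ii}$ and $\Phi=\sum_im_i^2\beta_i$. Given the walk up to step $s-\tau$, it rests at $i$ at step $s$ with probability between $\frac78m_i$ and $\frac98m_i$. We bound exponential moments by splitting the steps into residue classes modulo $\tau$, applying H\"older's inequality, and conditioning successively within each class.

For two independent walks, each conditional factor is at most $1+\frac{81}{64}\sum_im_i^2(e^{\tau\beta_i}-1)\le e^{2\tau\Phi}$. Hence $\log\En_\beta(\pi_t)\le2\Phi t+O(1)$, which is the upper bound.

For the lower bound, put $g(X)=\sum_{(i,s)\in S(X)}\beta_im_i$. By Jensen's inequality and $x^2\ge2m_ix-m_i^2$,
\[
\log\En_\beta(\nu)\ge\sum_{i,s}\beta_i\,\nu\{(i,s)\in S(X)\}^2\ge2\,\EE_\nu g-\Phi t .
\]
By \eqref{eq:dv}, $\Gamma(\pi_t,\beta)\ge-\log\EE_{\pi_t}e^{-2g}-\Phi t$. Each conditional factor for this moment is at most
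\[
1-\tfrac78\sum\nolimits_im_i(1-e^{-2\tau\beta_im_i})\le e^{-3\tau\Phi/2}.
\]
So $\Gamma(\pi_t,\beta)\ge\Phi t/2-O(1)$. This proves \eqref{eq:mix}, and Theorem~\ref{thm:main} gives the claim about $\lambda$. $\hfill\blacksquare$

\end{document}
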